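# Latent Variable Discovery from Class Posteriors Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hierarchical naive Bayes (HNB) model specifies both a distribution of the feature variables and a classifier, namely the posterior distribution of the class given the features. We ask whether the classifier alone determines the latent variables. Suppose that every latent variable $Z$ has at least $2\lceil\log_2|Z|\rceil+5$ children, where $|Z|$ is its number of states. We prove that, for almost all parameter values, every HNB model with the same classifier and no more parameters has the same structure, cardinalities and latent posteriors. The class and the features may be binary. When all variables have $k\ge 3$ states, two children per latent variable suffice, provided that rival models have no more latent variables and no larger cardinalities. For $k=2$ we determine the exceptions. Under these conditions, latent variables remain identifiable when records are selected with unknown positive probabilities that depend arbitrarily on the features.

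**Keywords:** Hierarchical naive Bayes models, latent variables, identifiability, discriminative learning, selection bias.

## 1 Introduction

Latent variables in a classification model are of interest because they may stand for something real in the application domain. Zhang, Nielsen and Jensen [14] introduced hierarchical naive Bayes (HNB) models in order to discover such variables, with medicine in mind. They fit the joint distribution of the class and the features, and they ask which models can be reconstructed from it. In medical data, however, the distribution of the features is often unreliable, because patients enter a database on account of their symptoms. Such selection can distort that distribution arbitrarily. What survives is the classifier $P(C\mid Y_1,\dots,Y_n)$.

The standard identifiability results start from the joint distribution. The theorem of [3] recovers a latent tree whose variables have a common cardinality. The method of [1] recovers a generic latent class model with a known number $k$ of classes from $2\lceil\log_2k\rceil+1$ binary variables. Less is known about conditional distributions. For Bayesian network classifiers without latent variables, [11] relates the conditional model to logistic regression. An HNB classifier with a single latent variable is a mixture of experts, but the identifiability theorem of [9] requires continuously varying inputs. The approach of [5] recovers from selection by using constraints on the marginal of the predicted variables, and our class marginal has none. Closest to our question is [10], which identifies a hidden Markov model from the distribution of two observations given a third. There the missing marginal rescales one index of a tensor, so tensor rank is preserved. When we condition on many features, the missing marginal is an arbitrary function of all of them, and low rank is lost.

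This paper shows that the classifier nevertheless determines the latent variables of a broad class of HNB models, for almost all parameter values and among models with no more parameters. Neither the structure nor the cardinalities are assumed known. The class is defined by a condition on each latent variable and its neighbors. With a binary class, one number per feature configuration then determines a tree of any depth, whose latent variables may have many more states than any observed variable.

Two ideas come from other fields. The first is that infinitesimal rigidity which survives a deletion can imply global uniqueness. Tanigawa [13] proved this for bar-and-joint frameworks, and Connelly [4] compared generic frameworks through a local diffeomorphism, as we do with models. The second is to regard a classifier as a projective image of a configuration of points, as in projective reconstruction [7,8]. We do not use the theorems of those papers.

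Section 2 defines equivalent and rigid models. Section 3 states the results, and Section 4 contains concluding remarks. The theorems are proved in the appendix.

## 2 HNB models and their classifiers

An *HNB model* [14] is a Bayesian network on a rooted tree. The root is the class variable $C$, the leaves are the features $Y_1,\dots,Y_n$, and the remaining nodes are latent. Every variable $V$ has a finite number $|V|\ge2$ of states. We write $M=(m,\theta)$, where $m$ consists of the tree and the cardinalities, and $\theta$ is the collection of parameters. The number of free parameters is

$$d(m)=|C|-1+\sum_{V\neq C}|\mathrm{pa}(V)|\,(|V|-1).$$

We consider only models in which every feature configuration $y$ has positive probability. Individual parameters may be zero. The *classifier* of $M$ is the map $y\mapsto P(C\mid y)$.

### 2.1 Equivalent models

Multiplying the joint distribution by positive functions $g_1(y_1),\dots,g_n(y_n)$ and normalizing gives another model on the same tree. We call this *reweighting*. Two models are *equivalent* if they differ only by reweighting and by renaming latent variables and their states. Equivalent models have the same joint posterior of the class and the latent variables given $y$. In particular they have the same classifier, so recovery up to equivalence is the most we can ask for.

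Let $\mathcal E(m)$ be the vector space of functions of all the variables that have the form

$$f=\sum_{V\ne C}f_V(\mathrm{pa}(V),V).$$

It has dimension $d(m)+1$. The positive joint distributions of $m$ are those proportional to $e^f$ with $f\in\mathcal E(m)$. Let $\mathcal N$ be the subspace of sums $\sum_i f_i(Y_i)$. A member of $\mathcal E(m)$ lies in $\mathcal N$ exactly when it depends on the features alone. Positive models up to reweighting are therefore the points of the vector space

$$\Theta(m)=\mathcal E(m)/\mathcal N,\qquad \dim\Theta(m)=d(m)-\sum_i(|Y_i|-1).$$

We write $\kappa_m(f)$ for the classifier at $f\in\Theta(m)$.

### 2.2 Rigid models

The derivative of $\log P(c\mid y)$ in the direction $h\in\mathcal E(m)$ is $E[h\mid c,y]-E[h\mid y]$. Hence $h$ lies in the kernel of the differential of $\kappa_m$ if and only if

$$E[h\mid c,y]\ \text{ does not depend on } c,\ \text{ for every } y. \tag{1}$$

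We say that $m$ is *rigid at* $f$ if all solutions of (1) belong to $\mathcal N$, and *rigid* if this holds at some $f$. It then holds at almost all $f$. One evaluation of a Jacobian matrix can therefore certify rigidity.

**Lemma 1** *In a rigid model, every latent variable has at least two children.*

**Proof:** Suppose that $Z$ has only one child. Multiply the conditional probability matrix of $Z$ on the right by $G=I+\tau E_{12}$, where $E_{12}$ is a matrix unit, and multiply that of the child on the left by $G^{-1}$. This preserves the distribution of the observed variables. The direction $h$ of this curve at $\tau=0$ is negative when $Z=1$ and positive when $Z=2$. So it is a solution of (1) outside $\mathcal N$. Q.E.D.

The *family* of a latent variable $Z$ is the HNB model formed by $Z$ and its neighbors, with the parent as the class variable and the children as the features. A family is *redundantly rigid* if it is rigid and remains so when any one state of any one child is deleted. The deletion is allowed to leave a child with a single state. Like the regularity condition of [14], this property depends only on the cardinalities of $Z$ and its neighbors.

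## 3 Recovering HNB models from classifiers

Some bound on the size of rival models is unavoidable, since one large latent variable can combine any classifier with any distribution of the features. We first use the number of parameters, as in the definition of parsimony in [14].

### 3.1 Arbitrary cardinalities

**Theorem 1** *Suppose that all families of $m$ are redundantly rigid. Then the following holds for almost all $\theta$. Every HNB model $(m',\theta')$ with the same classifier as $(m,\theta)$ satisfies $d(m')\ge d(m)$. If $d(m')=d(m)$, the two models are equivalent.*

Nothing is assumed about the structure, cardinalities or parameters of the rival model. The next theorem gives explicit conditions for rigidity.

**Theorem 2** *Let $Z$ be a latent variable with $k$ states. Divide its children into two groups, and let $p$ and $q$ be the products of the cardinalities in the groups. The family of $Z$ is rigid in each of the following cases:*

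*(a) $|\mathrm{pa}(Z)|\ge k$, $p\ge3$ and $q\ge k$;*

*(b) $k\ge3$ and $p,q\ge4k-7$.*

**Corollary 1** *The conclusion of Theorem 1 holds in each of the following cases, for any number of classes:*

*(i) Every latent variable $Z$ has at least $2\lceil\log_2|Z|\rceil+5$ children.*

*(ii) All latent variables and features have $k\ge4$ states, the latent children of $C$ have at least four children each, and the other latent variables have at least two.*

**Proof:** In case (i), set aside the child that loses a state. The others form two groups with products at least $4|Z|$, and the child set aside can join either group. Use (b) if $|Z|\ge3$ and (a) if $|Z|=2$. In case (ii), use (b) for the children of $C$, noting that $k(k-1)\ge4k-7$, and use (a) elsewhere. Q.E.D.

The logarithmic order in (i) cannot be improved. Consider a binary class and one latent variable with $k$ states above $n$ binary features. Then $\dim\Theta(m)=(k-1)(n+2)+1$, while a classifier consists of $2^n$ numbers. Recovery thus requires $n>\log_2k$.

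### 3.2 Equal cardinalities

In the synthetic experiments of [14], all variables have three states. A ternary family with two children is not redundantly rigid. For models with a common cardinality, a different argument covers such families and locates the exceptions exactly.

**Theorem 3** *Suppose that all variables of $m$ have $k$ states and that every latent variable has at least two children. Then the following hold for almost all $\theta$.*

*(a) Assume that $k\ge3$, or that every latent variable has at least three features below it. Let $M'$ be an HNB model with the same classifier as $(m,\theta)$ whose latent variables have at most $k$ states. Then $M'$ has at least as many latent variables as $m$. If it has exactly as many, it is equivalent to $(m,\theta)$.*

*(b) If $k=2$ and some latent variable has only two features below it, then infinitely many inequivalent models $(m,\theta')$ have the same classifier as $(m,\theta)$.*

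### 3.3 Selected data

Suppose that a record with features $y$ is retained with an unknown probability $w(y)>0$. The retained records have the same classifier as the population. Under the hypotheses of Theorem 1, every HNB model with the fewest parameters among those reproducing this classifier has the true structure, cardinalities and latent posteriors. It also gives the distribution of the features before selection, and hence $w$, up to a factor $\prod_i g_i(y_i)$.

When there is no selection, Theorem 1 implies that the generating model is the only parsimonious model of its distribution, up to renaming. Indeed, a reweighting that preserves the distribution of the features is trivial.

## 4 Concluding remarks

Under a local condition, the latent variables of a generic HNB model are determined by its classifier together with parsimony. In such models, exact discriminative fitting loses only one weight function per feature.

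Our results concern exact posteriors. They give no sample sizes, and Theorem 1 does not provide an efficient algorithm. The conditions of Theorem 2 are sufficient, and we do not claim that their constants are optimal. A complete list of the rigid families would extend Corollary 1 without further work.

## Appendix: Proofs

We describe a model by nonnegative edge matrices $L_V$, with rows indexed by the states of $\mathrm{pa}(V)$ and columns by those of $V$. The joint distribution is proportional to the product of the corresponding entries. For a positive model, $L_V=e^{f_V}$ entrywise.

Let $\circ$ denote the entrywise product. Quotients of vectors are also entrywise. For a feature $V$, let $\varphi_V(y)$ be the indicator vector of its state. Define the remaining *messages* by

$$\mu_V=L_V\varphi_V,\qquad \varphi_U=\mu_{V_1}\circ\dots\circ\mu_{V_r},$$

where $V_1,\dots,V_r$ are the children of $U$. The messages of $V$ depend only on the features below $V$, and $P(C\mid y)$ is proportional to $\varphi_C(y)$.

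A property is *generic* if it holds outside the zero set of a nonzero polynomial in the matrix entries. To show that such a polynomial is nonzero, we may evaluate it at any complex point.

We need two lemmas for Theorem 1.

**Lemma 2** *If all families of $m$ are rigid, then $m$ is rigid. Here features with a single state are allowed.*

**Proof:** We first show, from the leaves upwards, that the vectors $\varphi_V(y)$ generically span $\mathbb R^{|V|}$. This is clear for features. Let $V$ be latent. For each child $X$, choose a set $B_X$ of $|X|$ configurations of the features below $X$ whose messages $\varphi_X$ form a basis. The matrices $L_V$ and $(\mu_X(b))_{b\in B_X}$ are edge matrices for the family of $V$. They range over an open set as $L_V$ and the $L_X$ vary. So, generically, the family is rigid at these matrices for every choice of the bases.

If a nonzero vector were orthogonal to all the $\varphi_V(y)$, we could add small multiples of it to one row of $L_V$ without changing the classifier of the family. This contradicts rigidity, so the messages span.

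Now let $h=\sum_V h_V$ solve (1) at a generic point. A dot denotes differentiation in the direction $h$. We show, from the root downwards, that for every non-leaf node $U$,

$$\dot\varphi_U/\varphi_U=\gamma_U+s_U(y)\mathbf 1 \tag{2}$$

for a fixed vector $\gamma_U$ and scalars $s_U(y)$. For $U=C$ this is (1), with $\gamma_C=0$.

The left side of (2) is the sum of $\dot\mu_V/\mu_V$ over the children $V$ of $U$. These summands depend on disjoint sets of features, so each has the form $\delta_V+t_V(y)\mathbf 1$. Moreover, $\sum_V\delta_V-\gamma_U$ is a multiple of $\mathbf 1$. If $V$ is a feature, it follows that $h_V(u,v)=\delta_V(u)+t_V(v)$.

If $V$ is latent, choose bases $B_X$ as above. The function

$$h_V(u,v)-\delta_V(u)+\sum_X(\dot\mu_X/\mu_X)(b_X)_v$$

solves (1) in the family of $V$, so it depends only on $b=(b_X)$. Hence $h_V(u,v)=\delta_V(u)-\gamma_V(v)$ for some vector $\gamma_V$, and (2) holds for $V$ on the chosen configurations. The vector $\gamma_V$ does not depend on the bases, and every configuration occurs in some choice of bases. Thus (2) holds for $V$ everywhere.

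In the sum $\sum_V h_V$, the terms involving each non-leaf variable now add up to a constant. Therefore $h\in\mathcal N$. Q.E.D.

**Lemma 3** *Suppose that all families of $m$ are redundantly rigid. Let $\Phi$ be an analytic diffeomorphism from a nonempty connected open subset of $\Theta(m')$ onto an open subset of $\Theta(m)$, with $\kappa_m(\Phi(f'))=\kappa_{m'}(f')$. Then, after renaming, $m'=m$ and $\Phi$ is the identity.*

**Proof:** We use induction on the number of latent variables of $m'$. By analyticity we may shrink the domain, so we assume that both $f'$ and $\Phi(f')$ are generic. Write $P'$ and $P$ for their posteriors.

By Lemma 2, $m$ is rigid, and hence so is $m'$. If there is only one feature, Lemma 1 shows that both are naive Bayes models. For such a model $\kappa_m$ is injective, and we are done. Otherwise, let $Z'$ be a deepest non-leaf node of $m'$. Its children form a set $A$ of at least two features.

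*Step 1: the members of $A$ are siblings in $m$.* Let $Y_i\in A$ have parent $Z_i$ in $m$, and fix a state $t$ of $Y_i$. Moving $f'$ in a direction $g(Z')1[Y_i=t]$ does not change the classifier at configurations with $y_i\ne t$.

By Lemma 2, $m$ remains rigid when $t$ is deleted. So the image of this direction under $d\Phi$ has a representative in $\mathcal E(m)$ that vanishes when $y_i\ne t$. Such a function has the form $g_{it}(Z_i)1[Y_i=t]$.

Summing over $t$, we see that $d\Phi(g(Z'))$ is represented by a function of $(Z_i,Y_i)$, for each $Y_i\in A$. If two of the parents $Z_i$ were different, this function would lie in $\mathcal N$. That is impossible for nonconstant $g$. Hence the members of $A$ have a common parent $Z$.

Comparing the representatives for two features shows that, up to additive constants, $g_{it}$ depends on neither $i$ nor $t$. Thus

$$d\Phi\big(g(Z')1[Y_i=t]\big)=(\iota g)(Z)\,1[Y_i=t]\qquad(Y_i\in A). \tag{3}$$

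Here $\iota$ is an injective linear map between spaces of functions modulo constants, and it depends analytically on $f'$.

*Step 2: $\Phi$ maps the lines in the directions $g(Z')$ to lines.* Take distinct $Y_i,Y_j\in A$ and directions $\xi=g(Z')1[Y_i=t]$ and $\zeta=\tilde g(Z')1[Y_j=\tilde t]$. Equality of mixed partial derivatives gives

$$((\partial_\zeta\iota)g)(Z)\,1[Y_i=t]=((\partial_\xi\iota)\tilde g)(Z)\,1[Y_j=\tilde t]\pmod{\mathcal N}.$$

Evaluating at $y_i\neq t$ and $y_j=\tilde t$ shows that $(\partial_\xi\iota)\tilde g$ is constant. Hence $\partial_\xi\iota=0$. Summing over $t$, we find that $\iota$ is constant in the direction $g(Z')$. For small $\tau$, therefore,

$$\Phi\big(f'+\tau g(Z')\big)=\Phi(f')+\tau(\iota g)(Z).$$

Let $g$ be the indicator of a state $z'$, and put $\eta=\iota g$. For every $y$, the two vectors indexed by $c$ with entries

$$\sum_zP(c,z\mid y)\,e^{\tau\eta(z)}\quad\text{and}\quad P'(c,Z'\ne z'\mid y)+e^\tau P'(c,Z'=z'\mid y) \tag{4}$$

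are proportional. By analyticity this holds for all real $\tau$.

Let $S$ be the set of states at which $\eta$ is largest. It is a proper subset of the states of $Z$. Letting $\tau\to\infty$ yields

$$P(C\mid Z\in S,y)=P'(C\mid Z'=z',y). \tag{5}$$

The left side has a zero entry exactly when $Z=C$, and the right side exactly when $Z'=C$. If $Z=Z'=C$, both models are naive Bayes models and we are done. So assume that $Z$ and $Z'$ are both latent.

*Step 3: the states of $Z$ and $Z'$ correspond.* Fix two classes and a feature $Y_j\in A$. Choose the matrices on the path from $C$ to $\mathrm{pa}(Z)$ to copy these classes into two distinct states $u_c$. Leave $L_Z$ and $L_{Y_j}$ free, and fill all other matrices with ones. The weight of $(c,z,y)$ is then a constant times $L_Z(u_c,z)L_{Y_j}(z,y_j)$. This specialization proves the three genericity claims made in this step.

If $|S|\ge2$, the left side of (5) generically depends on $y_j$. The right side does not. Hence $S$ consists of a single state $\sigma(z')$.

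Let $a_0<\dots<a_r$ be the values of $\eta$, where $r\geq 1$. Restrict to the two classes and put

$$v_l=\big(P(c,\eta(Z)=a_l\mid y)\big)_c\in\mathbb R^2.$$

Generically, these vectors are pairwise independent. Write the second vector in (4) as $u_0+e^\tau u_1$. Then

$$\sum_l\det(v_l,u_0)\,e^{a_l\tau}+\sum_l\det(v_l,u_1)\,e^{(a_l+1)\tau}=0.$$

The two extreme exponents give $v_0=\lambda_0u_0$ and $v_r=\lambda_1u_1$ for some scalars $\lambda_0,\lambda_1$. All the other coefficients are then nonzero. So, for $0\le l<r$,

$$a_{l+1}=a_l+1,\qquad\det(v_{l+1},u_0)=-\det(v_l,u_1). \tag{6}$$

If $r\ge2$, the cases $l=0$ and $l=1$ imply

$$\det(v_1,v_0)\det(v_1,v_r)=\det(v_2,v_0)\det(v_0,v_r).$$

This fails generically, because scaling $v_1$ changes only the left side. There are finitely many ordered partitions of the states of $Z$, so these generic conditions can be imposed for all $\eta$ at once.

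Hence $r=1$, and (6) gives $\lambda_0=\lambda_1$. The classifiers agree, so $v_0+v_1=u_0+u_1$ and both scalars equal 1. We have shown that $\eta$ is the indicator of $\sigma(z')$ up to a constant, and that

$$P(c,Z=\sigma(z')\mid y)=P'(c,Z'=z'\mid y)\quad\text{for all }c,y. \tag{7}$$

The map $\sigma$ is injective because $\iota$ is. Summing (7) over $c$ and $z'$ shows that it is surjective. By continuity of $\iota$, it does not depend on $f'$. Rename the states so that $\sigma$ is the identity.

*Step 4: reduction.* By (7), $P(C\mid z,y)=P'(C\mid z,y)$. The left side depends on no feature below $Z$. The right side generically depends on every feature outside $A$, as one sees by copying two states along the path from $C$ to that feature. So the children of $Z$ are exactly the members of $A$.

Delete $A$ from both trees, and regard $Z=Z'$ as a feature. This gives models $\bar m$ and $\bar m'$, and every family of $\bar m$ is a family of $m$. Dropping the terms of the deleted edges defines linear surjections $\pi:\Theta(m)\to\Theta(\bar m)$ and $\pi':\Theta(m')\to\Theta(\bar m')$. Their kernels are spanned by the directions in (3), so $d\Phi$ maps $\ker\pi'$ onto $\ker\pi$. Locally, $\Phi$ therefore induces an analytic diffeomorphism $\bar\Phi$ with $\bar\Phi\pi'=\pi\Phi$.

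The classifiers of the reduced models are $P(C\mid z,y)$ and $P'(C\mid z,y)$, which agree. By induction, $\bar m'=\bar m$ and $\bar\Phi$ is the identity. Hence $m'=m$. Together with (7), this shows that $P$ and $P'$ give the same joint posterior to all non-feature variables. So $\Phi(f')-f'$ is represented by a function of $y$ alone, that is, $\Phi(f')=f'$. Q.E.D.

**Proof of Theorem 1:** We use standard facts about semialgebraic sets [2]: the fiber dimension formula, Sard's theorem, and stratification into analytic manifolds. Put $e=\dim\Theta(m)$. There are finitely many $m'$ with $d(m')\le d(m)$, so we may fix one of them.

Reweighting preserves the classifier and the support of a joint distribution, and its orbits have dimension $\sum_i(|Y_i|-1)$. If $d(m')<d(m)$, the classifiers of $m'$ therefore form a semialgebraic set of dimension less than $e$. If $d(m')=d(m)$, each of the following semialgebraic sets has dimension less than $e$:

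1. the classifiers of models $(m',\theta')$ with some zero parameter;
2. the values of $\kappa_m$ or $\kappa_{m'}$ at points where the differential has rank less than $e$;
3. the points near which the union $\mathcal K$ of the images of $\kappa_m$ and $\kappa_{m'}$ is nonempty but is not an analytic manifold of dimension $e$.

By Lemma 2, $\kappa_m$ is an immersion almost everywhere. So the classifier of $(m,\theta)$ avoids all these sets for almost all $\theta$.

Take such a $\theta$, and let $(m',\theta')$ have the same classifier. Then $d(m')=d(m)$ and $\theta'$ is positive. Near the two models, $\kappa_m$ and $\kappa_{m'}$ are analytic diffeomorphisms onto neighborhoods of the same point of $\mathcal K$. Lemma 3, applied to $\kappa_m^{-1}\kappa_{m'}$, shows that the models are equivalent. Q.E.D.

**Proof of Theorem 2:** Let $a$ and $b$ denote configurations of the two groups, and let $L=L_Z$. Then $\varphi=\varphi_Z$ has the form $\alpha(a)\circ\beta(b)$. Every direction can be written as

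$$h=l(c,z)+u(z,a)+v(z,b).$$

Put $W=L\varphi$. Condition (1) reads

$$\dot W_c\,W_{\tilde c}=W_c\,\dot W_{\tilde c}\quad\text{for all }c,\tilde c,a,b. \tag{8}$$

This is a linear system in $h$ whose coefficients are polynomials in the matrix entries, and $\mathcal N$ always solves it. It suffices to find one complex point at which every solution depends on $(a,b)$ alone.

Number the states of $Z$ as $0,\dots,k-1$. Suppose that a group has at least $r$ configurations, and let $\omega$ be a primitive $r$th root of unity. Read a configuration $b$ as an integer in mixed radix. Then $\omega^{zb}$ is a product of one factor per child, so we can arrange that $\beta_z(b)=\omega^{zb}$. We call this the *Fourier choice of order* $r$. Every configuration belongs to a set of $r$ configurations that represents all residues modulo $r$. Fourier expansions below are taken over such sets.

*Case (a).* Make the Fourier choice of order $k$ for $\beta$, and let $L$ be positive with rank $k$. Since $p\ge3$, three of the vectors $\alpha(a)$ can be prescribed freely. Choose them generically, with all entries of $\alpha$ nonzero.

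By (8), $\dot L\varphi+L\dot\varphi=s(a,b)L\varphi$ for some scalars $s(a,b)$. Let $L^+$ be a left inverse of $L$, and put $N=L^+\dot L$. Then $\dot\varphi=s\varphi-N\varphi$. With indices taken modulo $k$, this says

$$u(z,a)+v(z,b)=s(a,b)-\sum_jN_{z,z+j}\frac{\alpha_{z+j}(a)}{\alpha_z(a)}\,\omega^{jb}.$$

Subtract the equations for two distinct states $z$ and $\tilde z$, and compare Fourier coefficients in $b$. For $j\ne0$ we find that

$$N_{z,z+j}\frac{\alpha_{z+j}(a)}{\alpha_z(a)}-N_{\tilde z,\tilde z+j}\frac{\alpha_{\tilde z+j}(a)}{\alpha_{\tilde z}(a)}$$

does not depend on $a$. The two ratios and the constant 1 are distinct Laurent monomials, so they are linearly independent on three generic points. Hence $N$ is diagonal, and $u+v=s-N_{zz}$.

Also $\dot L\varphi=LN\varphi$, and the vectors $\varphi$ span $\mathbb C^k$. So $\dot L=LN$, which means $l(c,z)=N_{zz}$. Therefore $h=s(a,b)$.

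*Case (b).* Make the Fourier choice of order $r=4k-7$ for both groups. Let

$$D(x)=(x+2)(x+3)\cdots(x+k)=\sum_{z=0}^{k-1}D_zx^z.$$

Put $L(0,z)=D_z$ and $L(1,z)=(z+1)D_z$, and let any further rows be positive. At $x=\omega^{a+b}$ we have $W_0=D$ and $W_1=D+xD'$, where a prime now denotes differentiation in $x$.

By absorbing $l(0,z)$ into $u$, we may assume that $l(0,z)=0$. Define

$$U_a=\sum_zD_z\,u(z,a)\,x^z,\qquad V_b=\sum_zD_z\,v(z,b)\,x^z,\qquad R=\sum_zL(1,z)\,l(1,z)\,x^z.$$

For a polynomial $H$ of degree less than $k$, write $[H]=DH'-D'H$. The coefficient of $x^{2k-3}$ vanishes, so $[H]$ has degree at most $2k-4$. For the classes 0 and 1, equation (8) becomes

$$DR+x[U_a]+x[V_b]=0\quad\text{at }x=\omega^{a+b}.$$

Expand $U_a=\sum_j\hat U_j\omega^{ja}$ and $V_b=\sum_j\hat V_j\omega^{-jb}$, where $|j|\le2k-4$. Hold $x$ fixed and let $a$ vary, so that $\omega^{-jb}=x^{-j}\omega^{ja}$. Comparing the coefficients of $\omega^{ja}$ gives, at every $r$th root of unity,

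$$x^j[\hat U_j]+[\hat V_j]=0\quad(j\ne0),\qquad DR+x[\hat U_0+\hat V_0]=0.$$

After clearing negative powers, these polynomials have degree at most $4k-8<r$. So they vanish identically. Dividing by $D^2$, we obtain

$$x^j(\hat U_j/D)'+(\hat V_j/D)'=0,\qquad R/D+x\big((\hat U_0+\hat V_0)/D\big)'=0.$$

The roots $\rho$ of $D$ are simple and nonzero. If $\hat U_j/D$ has residue $\varepsilon$ at $\rho$, then the left side of the first identity has residue $-j\rho^{j-1}\varepsilon$ there. Hence $\hat U_j/D$ has no poles and is constant, and so is $\hat V_j/D$.

In the second identity, a pole of $(\hat U_0+\hat V_0)/D$ would produce a double pole that $R/D$ cannot cancel. So this quotient is also constant, and $R=0$.

It follows that every $U_a+V_b$ is a scalar multiple of $D$. Thus $u+v$ does not depend on $z$. For each class $c$, equation (8) with $\tilde c=0$ now says that $\sum_zL(c,z)l(c,z)x^z$ vanishes at $r\ge k$ points. Therefore $l=0$, and $h$ depends on $(a,b)$ alone. Q.E.D.

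For Theorem 3 we need one more lemma. Commuting slices and their diagonalization are classical tools for tensors [6,12]. Here we use commutation to solve a linear system for unknown scale factors. A *monomial* matrix is the product of a permutation matrix and an invertible diagonal matrix.

**Lemma 4** *Let $\alpha_0,\alpha_1,\alpha_2,\beta_1,\dots,\beta_k\in\mathbb R^k$ be generic, and let $G$ be invertible. Suppose that there are vectors $\alpha'_a,\beta'_b$ and nonzero scalars $w_{ab}$ with $\alpha'_a\circ\beta'_b=w_{ab}\,G(\alpha_a\circ\beta_b)$ for all $a,b$. Then $G$ is monomial.*

**Proof:** Rescale the $\beta'_b$ so that $w_{0b}=1$. Let $B$ and $B'$ have columns $\beta_b$ and $\beta'_b$. Put $T_a=\mathrm{diag}(\alpha_a)B$, $T'_a=\mathrm{diag}(\alpha'_a)B'$ and $W_a=\mathrm{diag}(w_{a1},\dots,w_{ak})$. Then $T'_a=GT_aW_a$, and in particular $T'_0$ is invertible.

Let $X=T_0^{-1}T_1$ and $Y=T_0^{-1}T_2$. These matrices commute. So do $XW_1=(T_0')^{-1}T'_1$ and $YW_2=(T_0')^{-1}T'_2$. In terms of $\Gamma_{ij}=w_{1i}w_{2j}$, the latter statement is the linear equation

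$$X(Y\circ\Gamma)=Y(X\circ\Gamma^{\mathsf T}). \tag{9}$$

Matrices with all entries equal solve (9). We claim that generically there are no other solutions.

Take $Y$ to be the matrix of ones and $X=I+2Q$, where $Q$ is the cyclic shift with $Q_{j+1,j}=1$. This is a complex specialization, since the Fourier matrix diagonalizes both. Equation (9) becomes

$$(X\Gamma)_{ij}=\Gamma_{jj}+2\Gamma_{j,j+1}.$$

Because $X$ is invertible and $X\mathbf 1=3\cdot\mathbf 1$, column $j$ of $\Gamma$ has a constant value $\gamma_j$. Then $3\gamma_j=\gamma_j+2\gamma_{j+1}$, which proves the claim.

It follows that $W_1=wI$ for a scalar $w$. Hence

$$\mathrm{diag}(\alpha'_1/\alpha'_0)=T'_1(T_0')^{-1}=w\,G\,\mathrm{diag}(\alpha_1/\alpha_0)\,G^{-1}.$$

The entries of $\alpha_1/\alpha_0$ are distinct, so $G$ is monomial. Q.E.D.

**Proof of Theorem 3:** (a) Remove from $M'$ every latent variable with only one child by multiplying the two adjacent matrices. This lowers the number of latent variables, so it suffices to treat the resulting model. Primes refer to $M'$. We write $\sim$ for equality up to a nonzero factor that may depend on $y$.

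We use two generic properties of $(m,\theta)$.

- As a function of one feature $Y_i$ below $V$, with the others fixed, $\mu_V$ is an invertible matrix times the column $y_i$ of $L_{Y_i}$. That matrix does not involve $L_{Y_i}$.
- If $Y_i$ and $Y_j$ are distinct features below $V$, the ratio of the first two entries of $\mu_V$ is not a function of $y_i$ times a function of $y_j$.

To check the second property, specialize to $\mu_V(x)\propto\sum_zL_V(x,z)L_{Y_i}(z,y_i)L_{Y_j}(z,y_j)$, using identity matrices and matrices of ones. Then let the first row of $L_V$ consist of ones and the second be a unit vector.

For a nonempty set $J$ of siblings in $m$, let $A_J$ be the set of features in their subtrees, and let $\psi_J$ be the entrywise product of their messages $\mu$. Say that a non-leaf node $Z'$ of $M'$ *matches* $J$ if its set of features is $A_J$ and $\varphi'_{Z'}\sim G\psi_J$ with $G$ monomial. The root matches the set of children of $C$. We show that if $Z'$ matches some $J$, then each latent child $V'$ of $Z'$ matches a set of at least two siblings.

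The ratios of the entries of $\psi_J$ factor over the children of $Z'$. By the second property, the features below $V'$ therefore form a set $A_{J'}$ with $J'\subseteq J$. Fixing the other features gives $\mu'_{V'}\sim G_1\psi_{J'}$ with $G_1$ monomial. These vectors span $\mathbb R^k$ and $|V'|\le k$, so $L'_{V'}$ is square and invertible.

Put $K=J'$ if $|J'|\ge2$. Otherwise $J'$ consists of one latent variable, and we let $K$ be the set of its children. In both cases

$$\varphi'_{V'}\sim G_2\psi_K$$

with $G_2$ invertible. We must show that $G_2$ is monomial.

The members of $K$ and the children of $V'$ define two nontrivial partitions of $A_K$. Some pair of features $Y_i,Y_j$ is separated by both. If $k\ge3$, fix the other features, and let $y_i$ take three values and $y_j$ all $k$ values. By the first property, Lemma 4 applies and $G_2$ is monomial.

If $k=2$, we make one exception to the claim: we do not require a match when $K$ consists of two features. Such a node $V'$ has no latent child. By hypothesis, its set of features is not that of a latent variable of $m$. It therefore plays no part in what follows.

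In the remaining case, $k=2$ and $A_K$ contains a third feature $Y_l$. After possibly exchanging $i$ and $j$, we may assume that $Y_l$ and $Y_j$ lie below different children of $V'$. If they also lie below different members of $K$, apply Lemma 4 with $(y_i,y_l)\in\{(0,0),(1,0),(0,1)\}$ on one side and $y_j$ on the other.

The other possibility does not occur. In that case the ratio of the two entries of $\psi_K$ would have the form $a(y_i)b(y_j,y_l)$. Changing $y_j$ multiplies $\varphi'_{V'}$ by a fixed diagonal matrix, which is invertible because the messages span $\mathbb R^2$ for each $y_j$. So the cross-ratio of the four points indexed by $(y_i,y_l)$ would not depend on $y_j$. This cross-ratio equals

$$\frac{u(1-t)^2}{t(1-u)^2},\qquad t=\frac{a(1)}{a(0)},\quad u=\frac{b(y_j,1)}{b(y_j,0)}.$$

The two values of $u$ would then be equal or reciprocal. The second property excludes equality. They are not generically reciprocal either, since at parameters where $Y_j$ has no effect they coincide and can differ from 1. This completes the proof that the nodes match.

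Now let $V$ be a latent variable of $m$, and let $Z'$ be the lowest node of $M'$ whose features include all those below $V$. If the inclusion were strict, $Z'$ would match a set $J$ containing $V$ or an ancestor of $V$. One child of $Z'$ would then have all the features of $V$ below it, a contradiction. So every latent variable of $m$ has a counterpart in $M'$ with the same features. The counterpart is latent, since the same argument applies when $Z'=C$. Distinct latent variables have distinct sets of features, so $M'$ has at least as many latent variables as $m$.

If the numbers are equal, the trees coincide. After renaming states, for each latent $V$ we have $\varphi'_V\sim D\varphi_V$ and $\mu'_V\sim\tilde D\mu_V$ with $D$ and $\tilde D$ positive diagonal matrices. All the vectors $\varphi_V(y)$ are therefore eigenvectors of $(\tilde DL_V)^{-1}L'_VD$. They include $k+1$ vectors in general position, so this matrix is scalar. Consequently

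$$P(V=v\mid\mathrm{pa}(V)=u,\,y)=\frac{L_V(u,v)\,\varphi_V(y)_v}{\mu_V(y)_u}$$

is the same in both models. So is $P(C\mid y)$. The joint posteriors thus agree, and the models are equivalent.

(b) Let $Z$ be a latent variable whose children are two features. The functions on the three edges of its family span a subspace of $\Theta(m)$ of dimension $8-3=5$. The classifier depends on these edges only through the ratio of the two entries of $\mu_Z$ at four configurations. Hence the differential of $\kappa_m$ is nowhere injective. Almost every point has a neighborhood on which its rank is constant, and the fiber through such a point has positive dimension. There are only finitely many renamings, so the fiber contains infinitely many inequivalent models. Q.E.D.

## References

[1] E. S. Allman, C. Matias and J. A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, Annals of Statistics 37 (2009) 3099-3132.

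[2] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Berlin: Springer-Verlag (1998).

[3] J. T. Chang, Full reconstruction of Markov models on evolutionary trees: identifiability and consistency, Mathematical Biosciences 137 (1996) 51-73.

[4] R. Connelly, Generic global rigidity, Discrete and Computational Geometry 33 (2005) 549-563.

[5] R. J. Evans and V. Didelez, Recovering from selection bias using marginal structure in discrete models, In Proc. UAI 2015 Workshop on Advances in Causal Inference (2015).

[6] R. A. Harshman, Foundations of the PARAFAC procedure, UCLA Working Papers in Phonetics 16 (1970) 1-84.

[7] R. Hartley and F. Schaffalitzky, Reconstruction from projections using Grassmann tensors, International Journal of Computer Vision 83 (2009) 274-293.

[8] A. Ito, M. Miura and K. Ueda, Projective reconstruction in algebraic vision, arXiv:1710.06205 (2017).

[9] W. Jiang and M. A. Tanner, On the identifiability of mixtures-of-experts, Neural Networks 12 (1999) 1253-1258.

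[10] B. Liu, D. Hsu, P. Ravikumar and A. Risteski, Masked prediction tasks: a parameter identifiability view, arXiv:2202.09305 (2022).

[11] T. Roos, H. Wettig, P. Grünwald, P. Myllymäki and H. Tirri, On discriminative Bayesian network classifiers and logistic regression, Machine Learning 59 (2005) 267-296.

[12] V. Strassen, Rank and optimal computation of generic tensors, Linear Algebra and its Applications 52/53 (1983) 645-685.

[13] S. Tanigawa, Sufficient conditions for the global rigidity of graphs, Journal of Combinatorial Theory, Series B 113 (2015) 123-140.

[14] N. L. Zhang, T. D. Nielsen and F. V. Jensen, Latent variable discovery in classification models, Artificial Intelligence in Medicine 30 (2004) 283-299.
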